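\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}

\title{Positivity of hit-and-run and related algorithms\\ from the detailed balance computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rudolf and Ullrich that hit-and-run,
the random scan Gibbs sampler, the slice sampler with positive level kernels
and the Metropolis algorithm with positive proposal have positive Markov
operators. For each chain, one application of Tonelli's theorem writes the
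joint law of two consecutive states as a mixture of positive definite
measures. This identity gives reversibility and positivity at once.
No auxiliary Hilbert space, adjoint, projection or conditional expectation
is needed.
\end{abstract}

\section{Introduction}

A distribution on a high-dimensional set is often sampled by running a
reversible Markov chain. How fast the chain converges depends on both ends of
the spectrum of its Markov operator. Conductance estimates
\cite{LaSo88,LoSi93} control the upper end only, and the lower end is commonly
dealt with by making the chain lazy. If the operator is positive, then its
spectrum lies in $[0,1]$ and the estimates apply to the chain as it stands.

Rudolf and Ullrich \cite{RuUl13} proved that, for every target density, the
following chains are positive: hit-and-run; the random scan Gibbs sampler; the
slice sampler, provided that its kernels on the level sets are reversible and
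positive; and the Metropolis algorithm on a bounded set, provided that its
proposal is reversible and positive with respect to the uniform distribution.
The Gibbs sampler and the simple slice sampler had been treated before in
\cite{LiWoKo95,MiTi02}. The proof in \cite{RuUl13} constructs a second Hilbert
space for each of the first three chains, factors the Markov operator through
it as $MTM^*$, and shows that $T$ is positive. A further lemma in three parts
turns the Metropolis algorithm into a slice sampler.

Shorter arguments are known for single cases. Hit-and-run and the Gibbs
sampler are averages of conditional expectations, hence of orthogonal
projections, see e.g.~\cite{KoVe26}; the version for finite state spaces is in
\cite{DyGrUl14}. For the Metropolis algorithm, Baxendale
\cite[Lemma~3.1]{Ba05} wrote the minimum of two numbers as an integral of
indicator functions and so handled proposal densities of the form
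$\int r(z,x)r(z,y)\,\dd z$, see also \cite{DoPiDeKo15}. A condensed form of
the argument of \cite{RuUl13}, valid for every positive proposal and every
$\sigma$-finite reference measure, appears in \cite{WaJiLiLi26}.

Here we prove the whole theorem, including reversibility and without the
boundedness assumption, by a single method. To check detailed balance one
writes the joint law of two consecutive states as a mixture of symmetric
measures. For the four chains these measures are also positive definite, so
the check proves positivity as well. The proof consists of one lemma, which
rests on the linearity of the integral, and the three identities
\eqref{eq:har}, \eqref{eq:slice} and \eqref{eq:metro}.

The identities themselves are not new. The first is the calculation that
identifies a step along a chord as a conditional expectation. The second
occurs in the proof of \cite[Lemma~1]{LaRu14}, where it serves to show
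reversibility, positivity being proved separately on an extended space. The
third comes from the formula for the minimum used in \cite{Ba05,RuUl13}.
Adding up positive semidefinite pieces is the method of \cite{DyGrUl14}.
What we gain over the shortest earlier arguments is that one step replaces
the separate positivity proofs and reversibility checks, and that only
non-negative functions are integrated in the applications. For the Metropolis
algorithm taken alone, the calculation is essentially that of
\cite{Ba05,WaJiLiLi26}, and we do not claim to shorten it.
Remark~\ref{rem:min} indicates why there is little left to remove.

\section{The criterion}\label{sec:crit}

Let $K\subset\R^d$. All sets and functions are Borel measurable, and functions
are real. Let $P$ be a Markov kernel on $K$, write
$Pf(x)=\int f(y)\,P(x,\dd y)$, and let $\mu$ be a $\sigma$-finite measure on
$K$. The \emph{flow} of $P$ with respect to $\mu$ is the measure $Q$ on
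$K\times K$ given by
\[
  Q(A\times C)=\int_A P(x,C)\,\mu(\dd x).
\]
The kernel is \emph{reversible} if $Q$ is symmetric, that is, if
$Q(A\times C)=Q(C\times A)$ for all $A,C\subset K$. In that case both marginals
of $Q$ equal $\mu$, so $P$ is a contraction on $L_2(\mu)$ by Jensen's
inequality, and it is self-adjoint because
\begin{equation}\label{eq:form}
  \scalar{Pf}{g}_\mu=\int g(x)f(y)\,\dd Q(x,y),\qquad f,g\in L_2(\mu).
\end{equation}
A reversible kernel is \emph{positive} if $\scalar{Pf}{f}_\mu\ge0$ for all
$f\in L_2(\mu)$. Neither property changes when $\mu$ is multiplied by a
positive constant.

We call a finite measure $Q$ on $K\times K$ \emph{positive definite} if it is
symmetric and
\[
  \int f(x)f(y)\,\dd Q(x,y)\ge0\qquad\text{for all bounded } f.
\]
The square $\nu\otimes\nu$ of a finite measure $\nu$ is an example, since the
integral equals $(\int f\,\dd\nu)^2$. By \eqref{eq:form}, so is the flow of a
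positive kernel with respect to a finite measure.

\begin{lemma}\label{lem}
Let $\mu$ be finite, and suppose that
\[
  \int_A P(x,C)\,\mu(\dd x)=\int_S Q_s(A\times C)\,\lambda(\dd s)
  \qquad\text{for all } A,C\subset K,
\]
where $(S,\lambda)$ is a measure space and each $Q_s$ is positive definite.
Then $P$ is reversible and positive with respect to $\mu$.
\end{lemma}

\begin{proof}
The right-hand side is symmetric in $A$ and $C$, so $P$ is reversible.
Both sides are finite, so by linearity every simple function $f$ satisfies
\[
  \scalar{Pf}{f}_\mu=\int_S\int f(x)f(y)\,\dd Q_s(x,y)\,\lambda(\dd s)\ge0 .
\]
Simple functions are dense in $L_2(\mu)$, and $P$ is bounded.
\end{proof}

A sum of two mixtures as in the lemma is again such a mixture, indexed by the
disjoint union. It is now enough to write down the flow of each chain.

\section{Applications}

Let $\rho\colon K\to[0,\infty)$ have finite, non-zero Lebesgue integral, and
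put $\rho=0$ outside $K$. We take $\mu(\dd x)=\rho(x)\,\dd x$, so that the
target distribution is $\pi=\mu/\mu(K)$. For $t>0$ the level set
\[
  K(t)=\{x\in K\mid\rho(x)\ge t\}
\]
has volume at most $\mu(K)/t$. Where a formula below does not define a
transition, we let the chain stay at its current state. This concerns only
$\mu$-null sets and does not affect the flow.

\subsection{Hit-and-run}\label{sec:har}

From the state $x$, hit-and-run \cite{Sm84} draws a direction $\theta$ from
the uniform distribution $\sigma$ on the unit sphere. It then samples from
$\rho$ restricted to the line $x+\R\theta$. With
\[
  \mu_{x,\theta}(A)=\int_\R(\one_A\rho)(x+s\theta)\,\dd s,
  \qquad \ell(x,\theta)=\mu_{x,\theta}(K),
\]
its kernel is
\[
  H(x,C)=\int H_\theta(x,C)\,\sigma(\dd\theta),\qquad\text{where}\quad
  H_\theta(x,C)=\frac{\mu_{x,\theta}(C)}{\ell(x,\theta)}
  \quad\text{if } 0<\ell(x,\theta)<\infty .
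\]
Fix $\theta$ and write $x=z+s\theta$ with $z\in\theta^\perp$. Since
$\mu_{x,\theta}=\mu_{z,\theta}$, Tonelli's theorem gives
\begin{equation}\label{eq:har}
  \int_A H_\theta(x,C)\,\rho(x)\,\dd x
  =\int_{\theta^\perp}
   \frac{\mu_{z,\theta}(A)\,\mu_{z,\theta}(C)}{\ell(z,\theta)}\,\dd z .
\end{equation}
The last integral is taken over those $z$ with $0<\ell(z,\theta)<\infty$.
Nothing is lost: lines with $\ell=0$ carry no mass, and $\ell<\infty$ for
almost all $z$ because $\int_{\theta^\perp}\ell(z,\theta)\,\dd z=\mu(K)$.
(If $d=1$, then $\dd z$ is the unit mass at $0$.)

By \eqref{eq:har} the flow of $H_\theta$ is a mixture of squares, so $H_\theta$
is positive by Lemma~\ref{lem}. The flow of $H$ is the $\sigma$-mixture of the
flows of the $H_\theta$. Hence $H$ is reversible and positive, by the same
lemma.

\subsection{Gibbs sampler}

The random scan Gibbs sampler has the kernel
$G=\frac1d\sum_{j=1}^d H_{e_j}$, where $e_1,\dots,e_d$ are the coordinate
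directions. Subsection~\ref{sec:har} applies to any probability measure
$\sigma$ on the sphere. Taking $\sigma$ uniform on $\{e_1,\dots,e_d\}$ shows
that $G$ is reversible and positive.

\subsection{Slice sampler}

For each $t>0$ let $R_t$ be a Markov kernel on $K(t)$, with $R_t(x,C)$ jointly
measurable in $(t,x)$. Whenever $K(t)$ has positive volume, assume that $R_t$
is reversible and positive with respect to the uniform distribution $U_t$ on
$K(t)$. The slice sampler draws $t$ uniformly from $(0,\rho(x)]$ and makes one
step with $R_t$, so that
\[
  R(x,C)=\frac1{\rho(x)}\int_0^{\rho(x)}R_t(x,C)\,\dd t .
\]
By Tonelli's theorem,
\begin{equation}\label{eq:slice}
  \int_A R(x,C)\,\rho(x)\,\dd x
  =\int_0^\infty\int_{A\cap K(t)}R_t(x,C)\,\dd x\,\dd t .
\end{equation}
The inner integral is the flow of $R_t$ with respect to Lebesgue measure on
$K(t)$, which is positive definite by assumption, or zero. By
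Lemma~\ref{lem}, $R$ is reversible and positive. This includes the simple
slice sampler $R_t(x,\cdot)=U_t$, for which the flows on the level sets are
multiples of squares.

\subsection{Metropolis algorithm}

Let $B$ be a Markov kernel on $K$ which is reversible and positive with
respect to Lebesgue measure on $K$. For bounded $K$ this is the assumption of
\cite{RuUl13}. With $\alpha(x,y)=\min\{1,\rho(y)/\rho(x)\}$ and
$r(x)=1-\int\alpha(x,y)\,B(x,\dd y)\ge0$, the Metropolis kernel is
\[
  M(x,C)=\int_C\alpha(x,y)\,B(x,\dd y)+r(x)\,\delta_x(C).
\]
Let $Q_t$ be the restriction of the flow of $B$ to $K(t)\times K(t)$. This
measure is finite and symmetric. It is positive definite, since for bounded
$f$ the function $f_t=\one_{K(t)}f$ is square integrable and
$\int f(x)f(y)\,\dd Q_t=\scalar{Bf_t}{f_t}_{\vol}\ge0$. Now
\[
  \rho(x)\,\alpha(x,y)=\min\{\rho(x),\rho(y)\}
  =\int_0^\infty\one_{K(t)}(x)\,\one_{K(t)}(y)\,\dd t,
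\]
and Tonelli's theorem gives
\begin{equation}\label{eq:metro}
  \int_A M(x,C)\,\rho(x)\,\dd x
  =\int_0^\infty Q_t(A\times C)\,\dd t
   +\int_K\delta_x(A)\,\delta_x(C)\,r(x)\,\mu(\dd x).
\end{equation}
The last term is a mixture of squares. By Lemma~\ref{lem}, $M$ is reversible
and positive.

In this subsection Lebesgue measure may be replaced by any $\sigma$-finite
measure $\nu$ on any measurable space, with $\rho$ an unnormalized density of
the target with respect to $\nu$. For a probability measure $\nu$, the
proposal $B(x,\cdot)=\nu$ has flow $\nu\otimes\nu$. Thus the independent
Metropolis algorithm is positive.

This completes the proof of the theorem. We end with two remarks on
\eqref{eq:metro}.

\begin{remark}
Let $B$ be reversible with $\scalar{Bg}{g}_\nu\ge\beta\scalar{g}{g}_\nu$ for
all $g\in L_2(\nu)$, where $\beta$ may be negative. For simple $f$, and hence
by density for all $f\in L_2(\mu)$, \eqref{eq:metro} yields
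\[
  \scalar{Mf}{f}_\mu\ \ge\ \beta\int_0^\infty\int_{K(t)}f^2\,\dd\nu\,\dd t
  \ =\ \beta\,\scalar{f}{f}_\mu .
\]
So the bottom of the spectrum of $M$ is never below that of $B$. Kim and Rao
\cite[Theorems~1 and~2]{KiRa26} give conditions under which $M$ inherits from
$B$ a gap at the upper end of the spectrum. They pass to the absolute gap by
positivity or laziness, and leave the general case open. The inequality above
shows that, under their conditions, $M$ has an absolute spectral gap whenever
$B$ has one.
\end{remark}

\begin{remark}\label{rem:min}
The formula for the minimum expresses that the matrices
$(\min\{a_i,a_j\})_{i,j}$ are positive semidefinite. This fact is in turn
contained in the theorem. Let $0<a_1<\dots<a_n$ and $c_1,\dots,c_n\in\R$.
Divide $K=[0,1]$ into intervals of lengths $w_1,\dots,w_n$, put $\rho=a_i$ and
$f=c_i/w_i$ on the $i$-th interval, and propose uniformly on $K$. Then
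\[
  \scalar{Mf}{f}_\mu=\sum_{i,j}c_ic_j\min\{a_i,a_j\}
  +\sum_{j<i}\frac{w_j}{w_i}\,(a_i-a_j)\,c_i^2 .
\]
If $w_i$ is proportional to $N^i$ and $N\to\infty$, the second sum tends to
zero. Every proof of the Metropolis case therefore establishes this fact too.
\end{remark}

\end{document}
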